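\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\newtheorem{question}{Question}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\ALG}{{\sc Probe-Advantage}\xspace}
\newcommand{\UCBADV}{{\sc UCB-Advantage}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Reinforcement Learning from a Fraction of the Data\\ via Dyadic Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of its own experience a reinforcement learning algorithm has to read. In an episodic MDP with $S$ states, $A$ actions and horizon $H$, the learner deploys policies for $T$ steps, and may inspect $q$ states per episode on average, at positions of its choice. Reading a random subset of the episodes multiplies the minimax regret $\sqrt{H^2SAT}$ by $(H/q)^{1/2}$. We show that for every fixed $S\ge3$ the optimal factor is $(H/q)^{1/4}$, up to logarithms. The upper bound comes from a randomized search inside each trajectory. The square root is optimal if the positions are chosen in advance, or if $S\ge\sqrt H$. Our lower bound also implies that the $O(T)$ running time of \UCBADV \citep{zzj} is optimal up to logarithms, even if executing a policy costs nothing.
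\end{abstract}

\section{Introduction}

A reinforcement learning (RL) system has two jobs. It executes a policy, which for a tabular Markov Decision Process (MDP) is a table lookup, and it processes the resulting trajectories to improve the policy. The two jobs are often separated: actors append trajectories to a log, and a learner reads from the log.

For episodic MDPs the minimax regret is $\tilde\Theta(\sqrt{H^2SAT})$ \citep{azar,jin}. \citet{zzj} showed that it is attained by a model-free algorithm, \UCBADV, in $O(SAH)$ space and $O(T)$ time. Earlier $Q$-learning algorithms lose a factor $\sqrt H$. \citet{zzj} trace this loss to estimates that rest on a $1/H$ fraction of the samples, and their remedy is an estimate that uses every sample. This suggests an exchange rate: using a fraction $\alpha$ of the data should cost a factor $\alpha^{-1/2}$ in regret.

There is a reason to doubt this rate. In the standard hard instance \citep{jaksch,jin}, the state changes only a constant number of times per episode, and these changes carry nearly all the information. A learner with access to the log can look for them by binary search. We are led to the following question.

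\begin{question}\label{q:main}
What is the best regret of a learner that reads only a given fraction of its data? In particular, can the minimax regret be achieved with learning time sublinear in $T$?
\end{question}

To the best of our knowledge, this question has not been studied. We show that sublinear time is impossible, already with three states. However, the exchange rate above is wrong for small state spaces, where the true cost is $\alpha^{-1/4}$.

\subsection{Our Results}

A \emph{probe} reveals one state of a finished episode. An algorithm has \emph{budget} $q\in[1,H]$ if it makes at most $qK$ probes in expectation during $K=T/H$ episodes.

\paragraph{Main Theorem.} We propose the algorithm \ALG and prove the following bound.

\begin{thm}\label{thm:upper}
For every $q\in[1,H]$, \ALG has budget $q$. For $T$ at least a fixed polynomial of $S$, $A$ and $H$, and a universal constant $C$,
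\[
\E[\mathrm{Regret}(T)]\le (C\log H)^{S/2}\cdot\tilde O\Big(\sqrt{H^2SAT}\,(H/q)^{1/4}\Big).
\]
\end{thm}

Here $\tilde O$ hides a fixed power of $\log(SAT)$. The exponent $1/4$ cannot be improved.

\begin{thm}\label{thm:lower}
Let $S\ge3$, $A\ge2$, $K\ge S^2A^2H^6$, and let $H$ exceed a universal constant. For every algorithm with budget $q$ there is an MDP on which
$\E[\mathrm{Regret}(T)]\ge\Omega\big(\sqrt{H^2SAT}\,(H/q)^{1/4}\big)$.
\end{thm}

For each fixed $S\ge3$, the two theorems determine the dependence on $H$, $A$, $T$ and $q$ up to logarithms. In particular, reading a $1/H$ fraction of the data costs a factor $H^{1/4}$.

Theorem~\ref{thm:upper} has two main ingredients. The first is a \emph{dyadic search}. It reads $O(\log^2H)$ states of a trajectory and returns a temporal-difference signal for each of the $H$ steps. The total variance of these signals is about $\sqrt H$, against $H$ for uniform sampling. The search needs a reference model, whose error is larger than the accuracy we aim for. The second ingredient, a \emph{multiscale decomposition} of the policy gradient, makes the resulting bias quadratic in that error.

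\paragraph{Implications.} Each probe takes unit time, so Theorem~\ref{thm:lower} answers the second part of Question~\ref{q:main}.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, let $1\le\rho\le cH^{1/4}$ for a small universal constant $c$. An algorithm with expected regret at most $\rho\sqrt{H^2SAT}$ on every MDP takes expected time $\Omega(T/\rho^4)$ on some MDP, not counting the execution of its policies.
\end{corollary}

We also identify two settings in which the square root is correct. An algorithm is \emph{non-adaptive} if it chooses the probes of each episode before that episode starts, and makes them when it ends.

\begin{thm}\label{thm:sqrt}
Let $S,A\ge2$, let $H$ exceed a universal constant, and let $T$ be at least a fixed polynomial of $S$, $A$ and $H$. The minimax expected regret of non-adaptive algorithms with budget $q$ is $\tilde\Theta\big(\sqrt{H^2SAT}\,(H/q)^{1/2}\big)$. If $S\ge\sqrt H$, the same holds for the class of all algorithms with budget $q$.
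\end{thm}

Theorem~\ref{thm:upper} concerns the amount of data read: \ALG is model-based and is not computationally efficient. We also do not determine the adaptive rate for $S=2$, or for $S$ growing with $H$ but much smaller than $\sqrt H$.

\subsection{Additional Related Works}

\paragraph{Regret Analysis for RL.} Later work reduced the burn-in cost of model-free learning \citep{li}, removed it for model-based learning \citep{zcld}, and sharpened the logarithmic factors \citep{zamir}. These algorithms read every transition. Running any of them on a random subset of the episodes gives the factor $(H/q)^{1/2}$, which is the best earlier bound we know of for Question~\ref{q:main}.

\paragraph{Learning with Limited Observations.} The square-root rate is the known answer in label-efficient prediction \citep{cls}. In RL, \citet{emm} and \citet{emsm} restrict the observation of rewards and leave the states visible. \citet{chen} study missing states, which also change the policies that can be executed. Prioritized replay \citep{schaul} selects transitions by their temporal-difference error, but reads a transition in order to rank it.

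\paragraph{Sources of the Techniques.} Our outer loop is policy elimination with an optimal design, as in \citet{qiao} and \citet{zjzj}. The gradient estimator starts from the likelihood-ratio method with a baseline \citep{williams}. Its multiscale form is modeled on wavelet bases with vanishing moments \citep{alpert}, and its bias is a product of two errors, as in doubly robust estimation \citep{dml}. We use a bound on bounded-width branching programs from \citet{chrt}; see also \citet{stein}. The lower bounds follow the general approach to estimation under information constraints of \citet{bho} and \citet{acst}.

\section{Preliminaries}

An episodic MDP has $S\ge2$ states, $A$ actions, horizon $H\ge2$, unknown transition vectors $P_{s,a,h}$, and known rewards $r_h(s,a)\in[0,1]$. The functions $V^\pi_h$, $Q^\pi_h$, $V^*_h$ and $Q^*_h$ have their usual meaning.

In episode $k$, the learner is told the initial state $s^k_1$, which is chosen by an oblivious adversary. It then selects, possibly at random, a deterministic Markov policy $\pi_k$. The policy is executed and the states $s^k_2,\dots,s^k_{H+1}$ are written to a log. The learner sees them only through probes. It may probe any finished episode at any time, and each probe may depend on all earlier answers. The regret is
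\[
\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
\]

\ALG runs a separate copy for each initial state. We therefore fix $s_1$ until the end of Section~\ref{sec:analysis}. For a randomized Markov policy $\pi$, let $J(\pi)=V_1^\pi(s_1)/H$. We call $\pi$ \emph{$\epsilon$-optimal} if $J(\pi)\ge\max J-\epsilon$. For a triple $e=(s,a,h)$, let $d^\pi(e)$ be the probability of visiting $e$, and let
\[
\mathrm{Adv}^\pi(e)=\big(Q_h^\pi(s,a)-V_h^\pi(s)\big)/H,\qquad \theta_e=d^\pi(e)\,\mathrm{Adv}^\pi(e).
\]
The performance difference identity states that
\begin{equation}\label{eq:pdl}
J(\pi')-J(\pi)=\sum_e d^{\pi'}(e)\,\mathrm{Adv}^\pi(e).
\end{equation}

We write $\PP^\pi$ for the law of the state-action trajectory. Hats denote quantities computed in a reference model $\hat P$. The Hellinger distance is $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We set
\[
\iota=\log(2SAT),\qquad \Lambda=\min\{H,(C_0\log H)^S\},
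\]
where $C_0$ is the constant of Lemma~\ref{lem:variation}. The symbol $\kappa$ denotes a quantity bounded by a universal polynomial of $S,A,H,\iota$, and may change from line to line.

\section{The \ALG Algorithm}

\paragraph{Binary Search and its Limitation.} Consider a chain that usually sits in an idle state and, at rate about $1/H$, starts a trial of length about $\ell$. A trial ends either in an absorbing goal or back in the idle state. Suppose that the actions affect the probability of falling back.

Binary search finds a successful trial. But such a trial only shows that the chain survived for $\ell$ steps, which is worth a $1/\ell$ fraction of an observed failure. A failed trial leaves no trace outside itself, and $q$ probes hit it with probability about $q\ell/H$. At $\ell=\sqrt{H/q}$ both sources give only a $\sqrt{q/H}$ fraction of the information. This is the instance behind Theorem~\ref{thm:lower}. An optimal algorithm must use the better of the two sources, for trials of all lengths, nested in any way.

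\paragraph{Dyadic Search.} Let $z_0,\dots,z_N$ be a Markov chain with known kernels, where $N=2^d$. Let $X_t=x_t(z_t)\in[0,1]$, where $x_{t-1}(z)$ is the expectation of $x_t(z_t)$ from $z_{t-1}=z$. Thus $X$ is a martingale. Consider the binary tree of dyadic intervals of $[0,N]$. We write $I^-$, $I^\circ$ and $I^+$ for the left end, the midpoint and the right end of $I$.

An interval $I$ of depth $j$ carries a weight $W_I$, a center $\mu_I$, and the quadratic function
\begin{equation}\label{eq:f}
f_I(y)=2^{-j}W_I(y-\mu_I)^2+1/W_I .
\end{equation}
The root has $W=2$ and $\mu=1/2$. Both children $I'$ of $I$ have
\begin{equation}\label{eq:update}
W_{I'}=W_I+w_I,\qquad \mu_{I'}=\frac{W_I\mu_I+w_IX_{I^-}}{W_I+w_I},\qquad\text{where } w_I=\frac1{f_I(X_{I^-})}.
\end{equation}
We denote the common quadratic of the children by $g_I$. All these quantities are determined by $z_0,\dots,z_{I^-}$.

The search reads $z_0$ and $z_N$, and \emph{opens} the root with probability $f_{[0,N]}(X_N)$. Whenever a non-leaf interval $I$ is opened, it reads $z_{I^\circ}$. Using fresh coins, it opens the right child and the left child with respective probabilities
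\begin{equation}\label{eq:open}
\frac{g_I(X_{I^+})}{f_I(X_{I^+})}\qquad\text{and}\qquad
\frac{g_I(X_{I^+})}{f_I(X_{I^+})}\cdot\frac{g_I(X_{I^\circ})}{\E[g_I(X_{I^+})\mid z_0,\dots,z_{I^\circ}]}.
\end{equation}
By the Markov property, the last denominator can be computed from $g_I$ and $z_{I^\circ}$. We will see that $I$ is opened with conditional probability $f_I(X_{I^+})$. The two coefficients in \eqref{eq:f} have product $2^{-j}$, so that $f_I(y)\ge 2^{-j/2}|y-\mu_I|$. Hence only outcomes close to $\mu_I$ can be hard to find, and those matter little when $\mu_I$ is the baseline.

To define the output for step $t\in[N]$, let $I_0\supset\dots\supset I_d=[t-1,t]$ be the path from the root, and let $y_j=X_{I_j^-}$. If some $j\in[d]$ satisfies
\begin{equation}\label{eq:stop}
W_{I_j}|y_j-y_{j-1}|\ge\sqrt N,
\end{equation}
take the first such $j$ and set $I(t)=I_j$ and $\beta_t=\mu_{I_j}$. Otherwise set $I(t)=I_d$ and $\beta_t=X_{t-1}$. The output is
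\begin{equation}\label{eq:Y}
Y_t=\I[I(t)\text{ is opened}]\cdot\frac{X_{I(t)^+}-\beta_t}{f_{I(t)}(X_{I(t)^+})}.
\end{equation}
No further reading is needed to compute $Y_t$. We walk down the path, and output $0$ if we meet an unopened interval no later than $I(t)$.

\begin{lemma}\label{lem:search}
The search is well defined and $|Y_t|\le2N$ on every input sequence. On the given chain, it reads at most $(d+2)^2$ states in expectation, and
\[
\E[Y_t\mid z_0,\dots,z_t]=X_t-\beta_t,\qquad \E[Y_t^2\mid z_0,\dots,z_t]\le\bar Y_t .
\]
Here $\beta_t\in[0,1]$ is a function of $z_0,\dots,z_{t-1}$, and $\bar Y_t$ is a continuous function of $X_0,\dots,X_t$ that satisfies
$\sum_t\bar Y_t\le(2d+2)\sqrt N\sum_t|X_t-X_{t-1}|$.
\end{lemma}

The proof is given in Appendix~\ref{app:search}.

\paragraph{From an Episode to a Martingale.} Fix a reference model $\hat P$ and a randomized policy $\pi$. Draw a deterministic policy $\tilde\pi$ by sampling $\tilde\pi_h(s)\sim\pi_h(\cdot|s)$ independently for all $(s,h)$, and deploy it. The trajectory has law $\PP^\pi$. The score vector
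\[
\phi_{s,a,h}=\I[\tilde\pi_h(s)=a]-\pi_h(a|s)
\]
is known without any probe. Draw $U$ uniformly from $[H]$, and let $R$ be a random bit with mean $r_U(s_U,a_U)$. Then $\E[R\mid\tilde\pi]=J(\tilde\pi)$. Applying \eqref{eq:pdl} to the policy that follows $\pi$ except for playing $a$ at $(s,h)$ gives
\begin{equation}\label{eq:pg}
\E[\phi R]=\theta .
\end{equation}

Let $n=2^L$ with $H\le n<2H$. Put $z_t=s_{t+1}$ for $0\le t<U$, and $z_t=R$ for $U\le t\le n$. Given $U$, this is a Markov chain with at most $S$ values at each time, and reading $z_t$ takes at most one probe. Let $x_t(z)$ be the expectation of $R$ from $z_t=z$ under $(\hat P,\pi)$.

For each $j=0,\dots,L$, the endpoints of the depth-$j$ intervals of $[0,n]$ form a chain with $2^j$ steps. We cut it into $\min\{2^j,2^{\lfloor\log_2q\rfloor}\}$ equal pieces, each with at most $4H/q$ steps. On each piece we run an independent dyadic search, using the kernels of $(\hat P,\pi)$. This gives quantities $Y_I$, $\beta_I$ and $\bar Y_I$ for every dyadic interval $I\subseteq[0,n]$.

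\paragraph{Multiscale Decomposition.} Let $\phi_I$ be the part of $\phi$ with $I^-<h\le I^+$. If $\hat P$ were exact, we could estimate $\theta$ by the products $\phi_IY_I$ over the leaves. In general these have a bias of first order in the model error. We avoid it by using $Y_I$ only for those directions of $\phi_I$ that are almost uncorrelated with the endpoints of $I$. At most $S^2$ directions remain, and we pass them to the parent.

Given $U$, let $\Gamma_I$ be the matrix with the columns $\hE\big[\phi_I\I[z_{I^-}=z,\ z_{I^+}=z']\big]$, one for each pair $(z,z')$. For an accuracy parameter $\eta\in(0,1]$, let
\[
M_I=\Gamma_I\Gamma_I^\top(\Gamma_I\Gamma_I^\top+\eta^4\Id)^{-1}.
\]
Let $M_j$ be the block-diagonal matrix formed by the $M_I$ of depth $j$. Define
\[
B_j=M_L\cdots M_{j+1}(\Id-M_j)\quad(0\le j\le L),\qquad B_{\rm top}=M_L\cdots M_0 .
\]
These $L+2$ matrices sum to $\Id$. Each $B_j$ is block diagonal over the intervals of depth $j$, with blocks $B_I$. Padding vectors with zeros, our estimator of $\theta$ is
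\begin{equation}\label{eq:G}
G=B_{\rm top}\phi\,R+\sum_I B_I\phi_I\,Y_I .
\end{equation}

\begin{proposition}\label{prop:G}
Fix $\hat P$ and $\eta$. There are continuous functions $\omega_e(\pi)\ge1/(SAH)$, which do not depend on $P$, such that for all $\pi$,
\[
\sum_e\omega_e(\pi)\le\bar\omega:=c_1\iota^2\sqrt{S^3AH\Lambda}\,(H/q)^{1/4}.
\]
If $D(\PP^\pi,\hP^\pi)\le\eta$, then in the true MDP
\[
|G_e|\le\kappa,\qquad|\E G_e-\theta_e|\le\kappa\eta^2,\qquad \E G_e^2\le2\omega_e(\pi)^2+\kappa\eta^2,
\]
and computing $G$ takes at most $O(\iota^3q)+2H\eta^2$ probes in expectation.
\end{proposition}

The proof is given in Appendix~\ref{app:G}.

\paragraph{Description of the Algorithm.} Algorithm~\ref{alg} works in stages and maintains a set $\Pi_i$ of deterministic policies. Its parameters are
\[
m_i=2^{i-1}H\lceil c_2S^3AH^5\iota^3\rceil,\qquad
\eta_i^2=\frac{c_2S^3AH^5\iota^3}{m_i},\qquad
\epsilon_i=c_3\bar\omega\sqrt{\frac\iota{m_i}}+\frac{\kappa_0}{m_i}.
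\]
Here $c_1,\dots,c_4$ are large universal constants, and $\kappa_0\ge m_1$ is a large fixed polynomial of $S,A,H,\iota$. Note that $H\eta_i^2\le1$, $\epsilon_1\ge1$ and $\epsilon_{i+1}\ge\epsilon_i/2$.

A randomized policy $\pi$ is a \emph{design} for $\Pi_i$ if $\hat d^\pi$ is a convex combination of $\{\hat d^{\pi'}\}_{\pi'\in\Pi_i}$ and, with $0/0=0$,
\begin{equation}\label{eq:design}
\sum_e\omega_e(\pi)\frac{\hat d^{\pi'}(e)}{\hat d^\pi(e)}\le\bar\omega\qquad\text{for all }\pi'\in\Pi_i .
\end{equation}

\begin{algorithm}[t]
\caption{\ALG (one copy for each initial state)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\Pi_1\leftarrow$ all deterministic policies.
\FOR{stages $i=1,2,\dots$, until the episodes run out}
\STATE Play any policy of $\Pi_i$ for $\lceil c_4\iota^3\rceil m_i$ episodes, without probing.
\STATE Reset all counts. \COMMENT{{\it Learn the reference model}}
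\FOR{$t=1,\dots,m_i/H$}
\STATE Let $N_t(e)$ be the counts and $\hat P_t$ the empirical model (arbitrary where $N_t(e)=0$).
\STATE Play a policy $\pi^t\in\Pi_i$ maximizing $u_t(\pi)=\sum_e\hat d_t^\pi(e)/(N_t(e)+1)$; probe the whole episode.
\ENDFOR
\STATE $\hat P\leftarrow\hat P_t$ for the $t$ that minimizes $u_t(\pi^t)$; \ $\eta\leftarrow\eta_i$; \ $\pi\leftarrow$ a design for $\Pi_i$.
\STATE Play $m_i$ episodes with independent draws from $\pi$; let $\bar G$ be the average of \eqref{eq:G}.
\STATE $F(\pi')\leftarrow\sum_e\bar G_e\,\hat d^{\pi'}(e)/\hat d^\pi(e)$ for each $\pi'\in\Pi_i$.
\STATE $\Pi_{i+1}\leftarrow\{\pi'\in\Pi_i:F(\pi')\ge\max F-\epsilon_i/4\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Analysis (Proof of Theorem~\ref{thm:upper})}\label{sec:analysis}

We fix a stage, condition on the earlier stages, and drop the index $i$.

\subsection{Learning the Reference Model}

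The reference model may lose any polynomial factor of $S$, $A$ and $H$ in accuracy. This is why a $1/H$ fraction of the episodes suffices to learn it. The next two lemmas are proved in Appendix~\ref{app:ref}.

\begin{lemma}\label{lem:ref}
With probability at least $1-T^{-2}$, we have $D(\PP^\pi,\hP^\pi)\le\eta$ for every $\pi$ such that $\hat d^\pi$ is a convex combination of $\{\hat d^{\pi'}\}_{\pi'\in\Pi}$.
\end{lemma}

\begin{lemma}\label{lem:design}
A design for $\Pi$ always exists.
\end{lemma}

\subsection{Regret Analysis with Dyadic Search}

\begin{lemma}\label{lem:elim}
Suppose that every policy in $\Pi$ is $\epsilon$-optimal and that the event of Lemma~\ref{lem:ref} holds. Then the design $\pi$ is $5\epsilon$-optimal. With probability at least $1-T^{-2}$,
\[
|F(\pi')-(J(\pi')-J(\pi))|\le\epsilon/8\qquad\text{for all }\pi'\in\Pi .
\]
\end{lemma}

\begin{proof}
Write $d=d^\pi$ and $d'=d^{\pi'}$. By Lemma~\ref{lem:hell}(a), for every triple,
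\begin{equation}\label{eq:sqrt}
\big|\sqrt d-\sqrt{\hat d}\,\big|\le\eta,\qquad\big|\sqrt{d'}-\sqrt{\hat d'}\,\big|\le\eta .
\end{equation}
If $\hat d=\sum_{\pi'}\lambda_{\pi'}\hat d^{\pi'}$, it follows that $d\le4\sum_{\pi'}\lambda_{\pi'}d^{\pi'}+6\eta^2$. The suboptimality of a policy is the inner product of its occupancy with the gaps $(V^*_h(s)-Q^*_h(s,a))/H\in[0,1]$. So the suboptimality of $\pi$ is at most $4\epsilon+6SAH\eta^2\le5\epsilon$.

Let $\rho_e=\hat d'(e)/\hat d(e)$. By \eqref{eq:design}, $\rho_e\le SAH\bar\omega\le\kappa$. By \eqref{eq:pdl},
\begin{equation}\label{eq:split}
F(\pi')-(J(\pi')-J(\pi))=\sum_e\rho_e(\bar G_e-\theta_e)+\sum_e\big(\rho_ed(e)-d'(e)\big)\mathrm{Adv}^\pi(e).
\end{equation}

Consider the first sum, and recall that $\eta^2\le\kappa/m$. Proposition~\ref{prop:G} and Bernstein's inequality show that, with probability at least $1-T^{-2}$,
\[
|\bar G_e-\theta_e|\le O\big(\omega_e(\pi)\sqrt{\iota/m}\big)+\kappa/m\qquad\text{for all }e.
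\]
By \eqref{eq:design}, the first sum is then at most $O(\bar\omega\sqrt{\iota/m})+\kappa/m$ in absolute value, for all $\pi'$ at once.

For the second sum, $\hat d'=\rho\hat d$ and \eqref{eq:sqrt} give
\[
|\rho d-d'|\le\rho|d-\hat d|+|\hat d'-d'|\le\kappa\eta(\sqrt d+\eta).
\]
Next, $H\,\mathrm{Adv}^\pi(s,a,h)$ is the difference of the non-negative numbers $V_h^*(s)-V_h^\pi(s)$ and $V_h^*(s)-Q_h^\pi(s,a)$. Under $d(\cdot,\cdot,h)$, both have mean at most $V_1^*(s_1)-V_1^\pi(s_1)\le5H\epsilon$. Hence
\[
d(e)\,\mathrm{Adv}^\pi(e)^2\le d(e)\,|\mathrm{Adv}^\pi(e)|\le5\epsilon .
\]
The second sum in \eqref{eq:split} is therefore at most $\kappa\eta(\sqrt\epsilon+\eta)\le\epsilon/16+\kappa/m$ in absolute value.

None of the constants or polynomials above depends on $c_3$ or $\kappa_0$. Taking these two large enough bounds the total by $\epsilon/8$.
\end{proof}

We now prove Theorem~\ref{thm:upper}. There are at most $K$ stages over all copies, so the failure events of Lemmas~\ref{lem:ref} and~\ref{lem:elim} add $O(1)$ to the expected regret. Outside these events, we claim that $\Pi_i$ contains an optimal policy and only $\epsilon_i$-optimal policies. This holds for $i=1$. If it holds for $i$, then by Lemma~\ref{lem:elim} the optimal policy survives, and every survivor has suboptimality at most $\epsilon_i/2\le\epsilon_{i+1}$.

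Stage $i$ has $\Theta(\iota^3m_i)$ episodes, so it contributes $O(H\iota^3m_i\epsilon_i)$ to the expected regret. Suppose that a copy receives $K_s$ episodes. Every stage that it starts has $m_i\le\max\{m_1,O(K_s/\iota^3)\}$. Summing over the stages, its regret is $O(H\iota^2\bar\omega\sqrt{K_s})+\kappa$. Since $\sum_s\sqrt{K_s}\le\sqrt{SK}$, we obtain
\[
\E[\mathrm{Regret}(T)]\le O\Big(\iota^4\sqrt{S^3\Lambda}\cdot\sqrt{H^2SAT}\,(H/q)^{1/4}\Big)+\kappa .
\]
This is the claimed bound, because $S^3\Lambda\le(C\log H)^S$.

It remains to check the budget. Learning the reference model takes $m_i$ probes. By Proposition~\ref{prop:G} and $H\eta_i^2\le1$, each evaluation of $G$ takes $O(\iota^3q)$ probes in expectation; the failure event of Lemma~\ref{lem:ref} adds at most $H/T^2$. All these probes come after $c_4\iota^3m_i$ episodes of the same stage in which nothing is read. Given the initial states, the schedule is deterministic. For large $c_4$, the expected number of probes is thus at most $qK$. \qed

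\appendix

\section{Basic Lemmas}

\begin{lemma}\label{lem:hell}
Let $D(\PP,\hP)\le\eta$, let $|Z|\le b$, and let $\cG$ be a finite partition. Then
\begin{enumerate}
\item[(a)] $\big|\|Z\|_{L^2(\PP)}-\|Z\|_{L^2(\hP)}\big|\le b\eta$. If $Z\ge0$, then $\E Z\le2\hE Z+2b\eta^2$.
\item[(b)] $\|\E[Z|\cG]\|_{L^2(\PP)}\le\|\hE[Z|\cG]\|_{L^2(\hP)}+5b\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) is the triangle inequality for $Z\sqrt\PP$ and $Z\sqrt{\hP}$. The second follows by applying the first to $\sqrt Z$.

For (b), define the conditional laws arbitrarily on null cells. On a cell $g$,
\[
\sqrt{\PP(g)}\Big(\sqrt{\PP(\cdot|g)}-\sqrt{\hP(\cdot|g)}\Big)=\Big(\sqrt\PP-\sqrt{\hP}\Big)+\Big(\sqrt{\hP(g)}-\sqrt{\PP(g)}\Big)\sqrt{\hP(\cdot|g)} .
\]
Hence $\sum_g\PP(g)D^2(\PP(\cdot|g),\hP(\cdot|g))\le4\eta^2$. The $\ell_1$ distance between two laws is at most $2D$, so $\|\E[Z|\cG]-\hE[Z|\cG]\|_{L^2(\PP)}\le4b\eta$. Now apply (a) to $\hE[Z|\cG]$.
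\end{proof}

\begin{lemma}[\citealp{chrt}; see Theorem 3.2 of \citealp{fk}]\label{lem:chrt}
If $\Psi:\{\pm1\}^n\to\{0,1\}$ is computed by an oblivious read-once branching program of width $S$, then $\sum_{t=1}^n|\E[\xi_t\Psi(\xi)]|\le O(\log n)^S$ for uniformly random $\xi$.
\end{lemma}

\begin{lemma}\label{lem:variation}
Let $z_0,\dots,z_H$ be a Markov chain with at most $S$ values at each time, with $z_0$ fixed and $z_H\in\{0,1\}$. Let $X_t=\E[z_H|z_t]$. For a universal constant $C_0$, we have $\E\sum_t|X_t-X_{t-1}|\le\Lambda$.
\end{lemma}

\begin{proof}
The bound $H$ is trivial. Let $\sigma_t=\mathrm{sign}(X_t-X_{t-1})$ and $\psi_t=(\sigma_t-\E[\sigma_t|z_{t-1}])/2\in[-1,1]$. For $\xi\in\{\pm1\}^H$, multiply the $t$-th kernel by $1+\xi_t\psi_t$. The result is again a kernel. Let $\Psi(\xi)$ be the probability that the new chain ends in $1$.

Sampling a successor in advance for every time, state and input bit shows that $\Psi$ is an average of width-$S$ programs. Moreover,
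\[
\E[\xi_t\Psi(\xi)]=\E[\psi_tX_t]=\E[\psi_t(X_t-X_{t-1})]=\tfrac12\E|X_t-X_{t-1}|.
\]
The claim follows from Lemma~\ref{lem:chrt}.
\end{proof}

\section{Missing Proofs in the Regret Analysis}

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\paragraph{The quadratics.} Fix an interval $I$ of depth $j$ and drop the subscript. Write $x=X_{I^-}$, and let $W'$ and $\mu'$ be given by \eqref{eq:update}. We have
\[
W(y-\mu)^2+w(y-x)^2=W'(y-\mu')^2+\frac{Ww}{W'}(x-\mu)^2 .
\]
Since $2^{-j}W(x-\mu)^2=1/w-1/W$, this gives
\begin{equation}\label{eq:rec}
f(y)+2^{-j}w(y-x)^2=2^{-j}W'(y-\mu')^2+\frac2{W'}=2g(y).
\end{equation}
By the Cauchy--Schwarz inequality, $f(x)f(y)\ge2^{-j}(|x-\mu|+|y-\mu|)^2$. So $2^{-j}w(y-x)^2\le f(y)$, and \eqref{eq:rec} shows that $g\le f$.

Together with Jensen's inequality for the convex function $g$, this shows that both numbers in \eqref{eq:open} lie in $[0,1]$. At the root, $f(y)=y^2+(1-y)^2\le1$. Also $w\le W$, so $W\le2^{j+1}$ at depth $j$. Hence $|Y_t|\le2N$, and
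\begin{equation}\label{eq:budget}
2g(y)\le f(y)+2(y-x)^2 .
\end{equation}

\paragraph{The opened intervals.} We claim that
\begin{equation}\label{eq:inv}
\PP[I\text{ is opened}\mid z_0,\dots,z_{I^+}]=f_I(X_{I^+}).
\end{equation}
This holds at the root. Assume it for $I$. The numbers in \eqref{eq:open} are functions of $z_0,\dots,z_{I^+}$, so the claim for the right child is immediate. For the left child it follows after averaging over the states later than $I^\circ$.

Let $O_j$ be the expected number of opened intervals of depth $j$. By \eqref{eq:inv}, Jensen's inequality and \eqref{eq:budget},
\[
O_{j+1}\le\sum_I2\E g_I(X_{I^+})\le O_j+2\sum_I\E(X_{I^+}-X_{I^-})^2=O_j+2\E(X_N-X_0)^2\le O_j+\tfrac12,
\]
where the sums run over depth $j$. As $O_0\le1$, the search reads at most $2+\sum_{j<d}O_j\le(d+2)^2$ states in expectation.

\paragraph{The moments.} The pair $(I(t),\beta_t)$ is a function of $z_0,\dots,z_{t-1}$, and $I(t)^+\ge t$. So \eqref{eq:inv} and the martingale property give $\E[Y_t|z_0,\dots,z_t]=X_t-\beta_t$. In the same way, with $I=I(t)$,
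\begin{equation}\label{eq:second}
\E[Y_t^2\mid z_0,\dots,z_t]=\E\Big[\frac{(X_{I^+}-\beta_t)^2}{f_I(X_{I^+})}\,\Big|\,z_0,\dots,z_t\Big].
\end{equation}

Suppose first that \eqref{eq:stop} occurs, for the first time at depth $j$. Then $\beta_t=\mu_I$. By \eqref{eq:f}, the ratio in \eqref{eq:second} is at most $2^j/W_I\le2^j|y_j-y_{j-1}|/\sqrt N$.

Suppose now that \eqref{eq:stop} never occurs. Let $\Delta_j=W_{I_j}(y_j-\mu_{I_j})$. Then $|\Delta_0|\le1$, and \eqref{eq:update} gives
\[
\Delta_j=\Delta_{j-1}+W_{I_j}(y_j-y_{j-1}).
\]
Thus $|\Delta_d|\le1+d\sqrt N$. At the leaf, $f_I(y)\ge\max\{1/W_I,\,2|y-\mu_I|/\sqrt N\}$. Since $y_d=X_{t-1}$,
\[
\frac{|X_t-X_{t-1}|}{f_I(X_t)}\le\frac{|X_t-\mu_I|}{f_I(X_t)}+|\Delta_d|\le(d+2)\sqrt N .
\]

In both cases \eqref{eq:second} is at most
\[
\bar Y_t:=(d+2)\sqrt N\,|X_t-X_{t-1}|+\sum_{j=1}^d\frac{2^j}{\sqrt N}|y_j-y_{j-1}| .
\]
An interval of depth $j$ contains $N/2^j$ leaves. The difference $y_j-y_{j-1}$ is zero if $I_j$ is a left child, and otherwise it is the increment of $X$ over the sibling of $I_j$. So each $j$ contributes at most $\sqrt N\sum_t|X_t-X_{t-1}|$ to $\sum_t\bar Y_t$. \qed

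\subsection{Proof of Proposition~\ref{prop:G}}\label{app:G}

Given the state-action trajectory, the law of $(U,\tilde\pi,R)$ and of the search coins is the same in both models. The two laws of the whole experiment are therefore within Hellinger distance $\eta$, also after conditioning on $U$.

All matrices $M_j$, $B_j$ and $B_{\rm top}$ have operator norm at most $1$, and $\|\phi\|^2\le2SH$. Together with $|Y_I|\le4H$, this gives $|G_e|\le\kappa$. Under $\hat P$, Lemma~\ref{lem:search} bounds the expected number of probes by $1+(L+1)(L+2)^2q$. An episode never needs more than $H$ probes, so Lemma~\ref{lem:hell}(a) gives the stated bound under $P$.

Fix $U$. For a dyadic interval $I$, let $\cG_I$ be generated by those $z_t$ with $t\le I^+$ for which $t$ is a multiple of the length of $I$. The variable $z_h$ is produced from $z_{h-1}$, $\tilde\pi_h$ and fresh randomness. Hence, in both models:
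\begin{enumerate}
\item[(i)] $\phi_I$ has mean zero and is independent of $z_0,\dots,z_{I^-}$;
\item[(ii)] the law of $\phi_I$ given $\cG_I$ depends only on $(z_{I^-},z_{I^+})$;
\item[(iii)] $\phi_I$ and $(Y_I,R)$ are independent given $\cG_I$.
\end{enumerate}
For (iii), note that the search that produces $Y_I$ never uses a state in the interior of $I$.

\paragraph{The bias.} By \eqref{eq:pg}, the identity $B_{\rm top}+\sum_jB_j=\Id$, and (i), the bias $\E G-\theta$ is the average over $U$ of
\[
\sum_I\E[B_I\phi_I\,Z_I],\qquad\text{where } Z_I=Y_I+\beta_I-R .
\]
Let $\Phi$ be a coordinate of $B_I\phi_I$. By (iii) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:product}
|\E[\Phi Z_I]|\le\|\E[\Phi|\cG_I]\|_{L^2(\PP)}\cdot\|\E[Z_I|\cG_I]\|_{L^2(\PP)} .
\end{equation}
Lemma~\ref{lem:search} gives $\hE[Z_I|\cG_I]=0$. By Lemma~\ref{lem:hell}(b), the second factor is at most $\kappa\eta$.

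The singular values of $(\Id-M_I)\Gamma_I$ have the form $\eta^4\sigma/(\sigma^2+\eta^4)\le\eta^2$. So every entry of $B_I\Gamma_I$ is at most $\eta^2$ in absolute value. By (ii), $\hE\big|\hE[\Phi|\cG_I]\big|\le S^2\eta^2$. As $|\Phi|\le\sqrt{2SH}$, we get $\|\hE[\Phi|\cG_I]\|_{L^2(\hP)}\le\kappa\eta$. By Lemma~\ref{lem:hell}(b), the first factor in \eqref{eq:product} is also at most $\kappa\eta$. Hence $|\E G_e-\theta_e|\le\kappa\eta^2$.

\paragraph{The variance.} Each $G_e$ is a sum of $L+2$ terms. By (iii) and Lemma~\ref{lem:search},
\[
\hE G_e^2\le v_e(\pi):=(L+2)\,\hE\Big[(B_{\rm top}\phi)_e^2+\sum_I(B_I\phi_I)_e^2\,\bar Y_I\Big],
\]
where the expectation now includes $U$. This is a finite sum of products of continuous functions of $\pi$. Define $\omega_e=\sqrt{v_e}+1/(SAH)$. The bound on $\E G_e^2$ follows from Lemma~\ref{lem:hell}(a).

It remains to bound $\sum_ev_e$. For a leaf, $\|B_I\phi_I\|^2\le\|\phi_I\|^2\le2S$. Every other $B_I$ has rank at most $2S^2$, because one of its factors consists of the blocks $M_{I'}$ of the two children. The matrix $B_{\rm top}$ has rank at most $S^2$. In these cases $\|B\phi\|^2$ is at most a sum of $2S^2$ terms $\langle u,\phi\rangle^2$ with unit vectors $u$.

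The draws $\tilde\pi_h(s)$ are independent, so Hoeffding's inequality gives $\PP[|\langle u,\phi\rangle|>x]\le2e^{-x^2/2}$. Outside an event of probability $(SH)^{-10}$, all the norms $\|B_I\phi_I\|^2$ and $\|B_{\rm top}\phi\|^2$ are therefore $O(S^2\iota)$. They are always at most $2SH$. By Lemma~\ref{lem:search} and the triangle inequality,
\[
\sum_I\bar Y_I\le(L+1)(2L+2)\sqrt{4H/q}\,\sum_{t=1}^n|X_t-X_{t-1}| .
\]
The last sum is at most $H$, and its expectation under $\hat P$ is at most $\Lambda$ by Lemma~\ref{lem:variation}. Therefore $\sum_ev_e=O(S^2\Lambda\iota^4\sqrt{H/q})$, and
\[
\sum_e\omega_e\le1+\sqrt{SAH\textstyle\sum_ev_e}\le\bar\omega .\tag*{\qed}
\]

\subsection{Proofs of Lemmas~\ref{lem:ref} and~\ref{lem:design}}\label{app:ref}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Apply Bernstein's inequality to each coordinate of each $P_e$ and each sample size. With probability at least $1-T^{-2}/2$,
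\[
D^2(P_e,\hat P_{t,e})\le O\big(S\iota/(N_t(e)+1)\big)\qquad\text{for all }t\text{ and }e .
\]
Let $u_t^*(\pi)=\sum_ed^\pi(e)/(N_t(e)+1)$. Consider the hybrid laws that use $P$ for the first $h$ transitions and $\hat P_t$ afterwards. The squared distance between hybrids $h-1$ and $h$ is the sum of $d^\pi(e)D^2(P_e,\hat P_{t,e})$ over the triples of step $h$. Use the triangle inequality, and then repeat the argument with the two models exchanged. This gives, for all $\pi$,
\begin{equation}\label{eq:hybrid}
D^2(\PP^\pi,\hP_t^\pi)\le O(HS\iota)\min\{u_t(\pi),u_t^*(\pi)\}.
\end{equation}

The quantities $u_t(\pi)$ and $u_t^*(\pi)$ are the expectations, in the two models, of the same $[0,H]$-valued function of the trajectory. By Lemma~\ref{lem:hell}(a) and \eqref{eq:hybrid}, $u_t(\pi)\le O(H^2S\iota)\,u_t^*(\pi)$.

The realized values of $1/(N_t(e)+1)$ along the played episodes sum to $O(SAH\iota)$. By Freedman's inequality, $\sum_tu_t^*(\pi^t)=O(SAH\iota)$ with probability at least $1-T^{-2}/2$. There are $m/H$ rounds, so the selected $t$ has $\max_{\pi\in\Pi}u_t(\pi)=O(S^2AH^4\iota^2/m)$. Since $u_t$ is linear in the occupancy, \eqref{eq:hybrid} completes the proof.
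\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
For a distribution $\lambda$ on $\Pi$, let $\hat d^\lambda=\sum_{\pi'}\lambda_{\pi'}\hat d^{\pi'}$. Let $\mathcal E$ be the set of triples with $\hat d^{\pi'}(e)>0$ for some $\pi'\in\Pi$. Map a pair $(\pi,\lambda)$ to the set of pairs $(\pi^\dagger,\lambda^\dagger)$ such that
\[
\pi^\dagger_h(a|s)\sum_{a'}\hat d^\lambda(s,a',h)=\hat d^\lambda(s,a,h)\ \text{ for all }s,a,h,\qquad
\lambda^\dagger\in\arg\max_{\lambda'}\prod_{e\in\mathcal E}\hat d^{\lambda'}(e)^{\omega_e(\pi)} .
\]
The product is jointly continuous and is log-concave in $\lambda'$. So the correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(\pi,\lambda)$.

Induction on $h$ gives $\hat d^\pi=\hat d^\lambda$. The maximum of the product is positive, so $\hat d^\lambda>0$ on $\mathcal E$. The first-order condition in the direction of $\pi'$ reads $\sum_{e\in\mathcal E}\omega_e(\pi)\big(\hat d^{\pi'}(e)/\hat d^\pi(e)-1\big)\le0$, which implies \eqref{eq:design}.
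\end{proof}

\section{Other Results}

\subsection{From Information per Probe to Regret}

Our lower bounds perturb a \emph{base MDP}, which has a fixed initial state and whose transitions and rewards do not depend on the action. Let $\PP_0$ be its trajectory law and $V$ its value function. We select $N\le SH$ \emph{active} pairs $i=(s,h)$, with transition vectors $P_i$. Each has a function $\psi_i:\mathcal S\to[-1,1]$ with $P_i\psi_i=0$. Define
\[
\gamma_i=\PP_0[s_h=s]\cdot P_i(\psi_iV_{h+1}),\qquad \xi_i=\I[s_h=s]\,\psi_i(s_{h+1}).
\]

\begin{lemma}\label{lem:lb}
Suppose that $\gamma\le\gamma_i\le c\gamma$ for all $i$, where $\gamma>0$ and $c$ is a constant. Suppose that every deterministic adaptive strategy for probing one trajectory, with answers $\mathcal T$ and $\nu$ probes, satisfies
\begin{equation}\label{eq:info}
\E_0\big\|\E_0[\xi\mid\mathcal T]\big\|^2\le b_0+b_1\E_0\nu .
\end{equation}
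Let $b=b_0+b_1q\ge1/H$, $A\ge2$ and $K\ge S^2A^2H^6$. Then every algorithm with budget $q$ has expected regret $\Omega(\gamma N\sqrt{ANK/b})$ on some MDP. For non-adaptive algorithms, \eqref{eq:info} is needed only for fixed lists of probes.
\end{lemma}

\begin{proof}
Let $\tau=500cKb/N$ and $\varepsilon^2=A/(400\tau)$. The condition on $K$ gives $\tau\ge1$, $H\varepsilon\le0.01$ and $32KH^2\varepsilon^4\le0.01$.

\emph{The instances.} For $\mathbf a\in[A]^N$, let action $\mathbf a_i$ at each active pair $i$ have transition vector $P_i(1+\varepsilon\psi_i)$, and leave all other transitions unchanged. Write $\mathbf a\setminus i$ for the same MDP without the change at $i$. In any of these MDPs, the trajectory law of a deterministic policy has a density with respect to $\PP_0$ that is a product of factors $1+\varepsilon\xi_i$. At most $H$ factors differ from $1$, so the density lies in
\begin{equation}\label{eq:density}
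[1-H\varepsilon,\ 1+2H\varepsilon]\subseteq[0.99,\ 1.02].
\end{equation}
Telescoping $V$ along the trajectory shows that the value of $\pi$ exceeds $V_1(s_1)$ by
\[
\varepsilon\sum_{i:\,\pi(i)=\mathbf a_i}\PP^\pi_{\mathbf a}[s_h=s]\,P_i(\psi_iV_{h+1}).
\]
By \eqref{eq:density}, the regret of episode $k$ is at least
\begin{equation}\label{eq:reg}
\varepsilon\sum_i\gamma_i\big(0.99-1.02\,\I[\pi_k(i)=\mathbf a_i]\big).
\end{equation}

\emph{Few pairs receive much information.} At any moment, let $\alpha_i^k$ be the $\PP_0$-expectation of $\xi_i$ given the states revealed so far in episode $k$. It is $0$ before the first probe of that episode. Call $i$ \emph{exposed} if $\sum_k(\alpha_i^k)^2$ ever exceeds $\tau$.

Fix $\mathbf a$ and $k$. Condition on the algorithm's randomness and on the independent random sources of all other episodes. Then $\pi_k$ is fixed, and episode $k$ is probed by a deterministic adaptive strategy with $\nu_k$ probes. Under $\PP_0$, each $\alpha_i^k$ is a martingale along these probes. Doob's $L^2$ inequality, \eqref{eq:info} and \eqref{eq:density} give
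\[
\E_{\mathbf a}\sum_i\max(\alpha_i^k)^2\le5(b_0+b_1\E_{\mathbf a}\nu_k),
\]
where the maximum is over time. Summing over $k$ and using Markov's inequality,
\begin{equation}\label{eq:exposed}
\sum_i\gamma_i\PP_{\mathbf a}[i\text{ is exposed}]\le c\gamma\cdot5Kb/\tau\le0.01\sum_i\gamma_i .
\end{equation}

\emph{Unexposed pairs are not learned.} Fix $i$, and stop the interaction as soon as $i$ is exposed. One probe changes only one $\alpha_i^k$, so $\sum_k(\alpha_i^k)^2\le\tau+1$ at the end. Let $\chi_k$ indicate that episode $k$ was started and $\pi_k(i)=\mathbf a_i$. Let $\tilde\alpha^k$ be the analogue of $\alpha_i^k$ in the MDP $\mathbf a\setminus i$. By \eqref{eq:density}, $|\tilde\alpha^k-\alpha_i^k|\le4H\varepsilon$.

The likelihood ratio of the stopped transcript between $\mathbf a$ and $\mathbf a\setminus i$ is $\prod_k(1+\varepsilon\chi_k\tilde\alpha^k)$. Under $\mathbf a\setminus i$, each $\chi_k\tilde\alpha^k$ has mean zero, because $\xi_i$ has conditional mean zero at the start of the episode. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the laws of the stopped transcript satisfy
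\[
\mathrm{KL}(\PP_{\mathbf a\setminus i}\,\|\,\PP_{\mathbf a})\le\E_{\mathbf a\setminus i}\sum_k\chi_k\big(2\varepsilon^2(\alpha_i^k)^2+32H^2\varepsilon^4\big).
\]
The law $\PP_{\mathbf a\setminus i}$ does not depend on $\mathbf a_i$. So the average of the right side over $\mathbf a_i$ is at most $2\varepsilon^2(\tau+1)/A+0.01\le0.02$.

Let $x_a$ be the fraction of episodes with $\pi_k(i)=a$ if $i$ is never exposed, and $0$ otherwise. This is a function of the stopped transcript, and $\sum_ax_a\le1$. By Pinsker's and Jensen's inequalities, the average of $\E_{\mathbf a}x_{\mathbf a_i}$ over $\mathbf a_i$ is at most $1/A+0.1\le0.6$.

Combining this with \eqref{eq:reg} and \eqref{eq:exposed}, the expected regret for uniformly random $\mathbf a$ is at least
\[
K\varepsilon\sum_i\gamma_i\,(0.99-1.02\cdot0.61)\ge K\varepsilon\gamma N/3 .\qedhere
\]
\end{proof}

\subsection{Lower Bound with Three States}

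\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $n_0=\lfloor S/3\rfloor$ copies of three states $\mathsf{idle}$, $\mathsf{trial}$ and $\mathsf{goal}$. The first step leads to $\mathsf{idle}$ in a uniformly random copy. Let $p=1/(32H)$ and $\ell=4\sqrt{H/q}$. At later steps, $\mathsf{idle}$ moves to $\mathsf{trial}$ with probability $p$, and $\mathsf{trial}$ moves to each of $\mathsf{idle}$ and $\mathsf{goal}$ with probability $1/\ell$. Otherwise the state does not change. The reward is $1$ at $\mathsf{goal}$ and $0$ elsewhere.

The active pairs are $(\mathsf{trial},h)$ with $H/4\le h\le H/2$, in all copies. Set
\[
\psi_i(\mathsf{idle})=-1,\qquad\psi_i(\mathsf{trial})=\frac1{\ell-2},\qquad\psi_i(\mathsf{goal})=0 .
\]
Then $P_i\psi_i=0$ and $P_i(\psi_iV_{h+1})=(V_{h+1}(\mathsf{trial})-V_{h+1}(\mathsf{idle}))/\ell$.

From $\mathsf{idle}$, the chain never moves with probability at least $31/32$, so $V_{h+1}(\mathsf{idle})\le H/32$. From $\mathsf{trial}$, it reaches $\mathsf{goal}$ within $\lceil\ell\rceil$ steps with probability at least $1/4$, so $V_{h+1}(\mathsf{trial})\ge H/16$. Started from $\mathsf{idle}$, it is in $\mathsf{trial}$ at any given later time with probability at most
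\begin{equation}\label{eq:trial}
p\sum_{j\ge0}(1-2/\ell)^j=\frac{\ell}{64H}.
\end{equation}
At an active step, the first $\lceil\ell\rceil$ terms, multiplied by $31/32$, give a lower bound of the same order. Hence $\gamma_i=\Theta(1/n_0)$, $N=\Theta(SH)$ and $\gamma N=\Theta(H)$.

We now verify \eqref{eq:info}. Write $\xi=\xi^{\rm stay}-\xi^{\rm fail}$, where $\xi^{\rm fail}$ indicates the transitions from an active pair to $\mathsf{idle}$. By Jensen's inequality and \eqref{eq:trial},
\[
\E_0\|\E_0[\xi^{\rm stay}|\mathcal T]\|^2\le\E_0\|\xi^{\rm stay}\|^2\le\frac{\ell}{64(\ell-2)^2}\le\frac1\ell .
\]

For $\xi^{\rm fail}$ we give the strategy extra information, which can only increase the quantity to be bounded. At the start we reveal $s_2$, and the trajectory from its last $\mathsf{idle}$ state onwards. Whenever a probe hits an unrevealed $\mathsf{trial}$ state, we reveal that whole trial and the $\mathsf{idle}$ states on both sides of it.

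By the Markov property, each unrevealed stretch is then a bridge between two $\mathsf{idle}$ states. The conditioning on its right end has probability at least $31/32$. By \eqref{eq:trial}, an unrevealed state is $\mathsf{trial}$ with conditional probability at most $\ell/H$, and a given step of a bridge is a failure with conditional probability at most $1/H$. The expected number of revealed failures is therefore at most $(\ell/H)\E_0\nu$. The bridges add at most $H\cdot H^{-2}$ to the squared norm.

Thus \eqref{eq:info} holds with $b_0=2/\ell+2/H$ and $b_1=2\ell/H$, which gives $b=\Theta(\sqrt{q/H})$. By Lemma~\ref{lem:lb}, the regret is $\Omega\big(H\sqrt{SAHK}\,(H/q)^{1/4}\big)$.
\end{proof}

\subsection{When the Square Root is Optimal}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{Upper bound.} Play the current policy of \UCBADV in every episode. With probability $q/H$, read the whole episode and pass it to \UCBADV. This algorithm is non-adaptive and has budget $q$. The coin of episode $k$ is independent of $\pi_k$, so the expected regret is $H/q$ times the expected regret on the episodes that are read.

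\citet[Section 4]{zzj} bound the regret of \UCBADV over $T'$ steps by $\tilde O(\sqrt{H^2SAT'}+S^2A^{3/2}H^8T'^{1/4})$ with high probability. Here $\E T'=qT/H$, and Jensen's inequality gives the claim.

\emph{Non-adaptive algorithms.} Take $n_0=\lfloor S/2\rfloor$ copies of $\mathsf{idle}$ and $\mathsf{goal}$, with the same first step and rewards as above. Now $\mathsf{idle}$ moves to $\mathsf{goal}$ with probability $p=1/(32H)$. The active pairs are $(\mathsf{idle},h)$ with $H/4\le h\le H/2$, and we set $\psi_i(\mathsf{goal})=1$ and $\psi_i(\mathsf{idle})=-p/(1-p)$. Then $P_i(\psi_iV_{h+1})=p\,(V_{h+1}(\mathsf{goal})-V_{h+1}(\mathsf{idle}))=\Theta(1)$. So $N=\Theta(SH)$ and $\gamma N=\Theta(H)$.

The negative part of $\xi$ has squared norm at most $1/H$. For the positive part, add $s_2$ and $s_{H+1}$ to a fixed list of $\nu$ probes. This cuts time into at most $\nu+1$ gaps. A gap of length $l$ contains the jump with probability at most $pl$. In that case each of its steps is the jump with conditional probability at most $2/l$, so the squared norm is at most $2/l$. Each gap thus contributes at most $2p$ in expectation. Lemma~\ref{lem:lb} applies with $b=\Theta(q/H)$, and gives regret $\Omega\big(\sqrt{H^2SAT}\,(H/q)^{1/2}\big)$.

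\emph{Many states.} Let $l=\lfloor\sqrt H\rfloor\le S$, and take $\lfloor S/l\rfloor$ copies of the cycle $\mathbb Z_l$. The first step leads to a uniformly random state of these cycles. A simple random walk then runs until step $h_0=\lceil H/2\rceil$. From that step on, the position $x$ is frozen and earns reward $(1+\cos(2\pi x/l))/2$. Earlier rewards are zero. For $2\le h\le h_0$,
\[
V_h(x)=\frac{H-h_0+1}2\Big(1+\cos(2\pi/l)^{h_0-h}\cos(2\pi x/l)\Big),
\]
and $\cos(2\pi/l)^{h_0}=\Omega(1)$.

The active pairs are $(x,h)$ with $2\le h<h_0$ and $\sin(2\pi x/l)\ge1/2$. Set $\psi_i(x-1)=1$ and $\psi_i(x+1)=-1$. Then $P_i(\psi_iV_{h+1})=\Theta(\sqrt H)$, so $N=\Theta(SH)$ and $\gamma N=\Theta(H^{3/2})$.

For any vector $u$, the sum $\langle u,\xi\rangle$ is a martingale with fair signs that uses each $u_i$ at most once. Hence $\E_0e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$. Fix a value of $\mathcal T$ and take $u=\E_0[\xi|\mathcal T]$. Jensen's inequality gives $\PP_0(\mathcal T)e^{\|u\|^2}\le e^{\|u\|^2/2}$, that is, $\|u\|^2\le2\log(1/\PP_0(\mathcal T))$. The entropy of $\mathcal T$ is at most $\E_0\nu\cdot\log S$. So \eqref{eq:info} holds with $b_0=0$ and $b_1=2\log S$. By Lemma~\ref{lem:lb}, the regret is $\Omega\big(\sqrt{H^2SAT}\,(H/(q\log S))^{1/2}\big)$.
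\end{proof}

\end{document}
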